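# Time Horizons and a Sampling Lower Bound for Bayesian two-layer Neural Networks trained with Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Descours et al. (2023) proved that three ways of training a Bayesian two-layer network of width $N$ share one mean-field limit: (i) an idealized scheme with exact Gaussian integrals, (ii) *Bayes-by-Backprop*, which draws $N$ Gaussian vectors per step, and (iii) *Minimal VI*, which draws two. We show how far this equivalence extends, using an erf network with two observations whose input norms have ratio $H$. Bayes-by-Backprop follows the limit uniformly in time, at rate $N^{-1/2}$. The idealized scheme follows it for $\exp(\Theta(N))$ steps, and Minimal VI for $\exp(\Theta(N(\log H)^{3/2}/H^2))$ steps. Both then fall back to the prediction of the prior. So does every Monte Carlo scheme whose forward pass averages over at most $cH$ Gaussian vectors, whatever their joint law, while $CH$ vectors restore uniformity in time. Taking $H$ proportional to $N$ shows that $\Omega(N)$ vectors per step are necessary in the worst case. With $N/\sqrt{\log N}$ vectors or fewer, failure occurs after polynomially many steps.

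## 1 Introduction

Variational inference (VI) replaces the posterior of a Bayesian neural network (BNN) by a Gaussian distribution, fitted by stochastic gradient descent (SGD) on the evidence lower bound (ELBO). The gradient contains a Gaussian integral. Bayes-by-Backprop (Blundell et al., 2015) estimates it by perturbing every neuron independently, so the number of Gaussian vectors drawn per step grows with the width.

Mean-field theory suggests that most of these draws are superfluous. Descours et al. (2023) established a law of large numbers (LLN) for the idealized and Bayes-by-Backprop schemes. From the limit equation they derived Minimal VI, in which all neurons share one vector in the forward pass and another in the backward pass, and they showed that it has the same limit. Descours et al. (2024) then proved central limit theorems. The first two schemes have the same fluctuations, and Minimal VI is driven by a noise of larger variance. Their experiments find that its savings outweigh this variance.

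These theorems fix the learning problem and cover $O(N)$ steps. They leave open how long each scheme follows the limit, and how many Gaussian vectors are needed to do as well as Bayes-by-Backprop. We answer both questions on an explicit family of problems, indexed by a large number $H$. Our contributions are as follows.

- **The idealized SGD** follows the limit for $\exp(\Theta(N))$ steps and then forgets the data (Theorem 4).
- **Bayes-by-Backprop** satisfies the LLN uniformly in time, although the objective has a stable spurious state (Theorem 5). Two schemes with the same central limit theorem can therefore have opposite long-time behaviors.
- **Minimal VI** forgets the data much sooner, as does every scheme with at most $cH$ forward vectors (Theorem 6). This is our main result. The threshold on the number of vectors and the exponent of the horizon are both sharp up to universal constants.
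- **A linear lower bound** follows. For every large $N$ there is a problem of polynomial size on which Bayes-by-Backprop succeeds at all times and every scheme with at most $cN$ forward vectors fails (Corollary 7).

For fixed $H$ and $N\to\infty$, the results read as follows, with universal constants in $\Theta$.

| Scheme | Gaussian vectors per step | Steps during which the LLN holds |
|---|---|---|
| Minimal VI | $2$ | $\exp(\Theta(N(\log H)^{3/2}/H^2))$ |
| Averaged Minimal VI, $K\le cH$ | $K+1$ | $\exp(\Theta(KN(\log H)^{3/2}/H^2))$ |
| Idealized | exact integrals | $\exp(\Theta(N))$ |
| Averaged Minimal VI, $K\ge CH$ | $K+1$ | all |
| Bayes-by-Backprop | $N$ | all |

Section 2 defines the schemes. Section 3 introduces the example and treats the idealized SGD. Sections 4 and 5 treat Bayes-by-Backprop and Minimal VI. Complete proofs are in the appendices.

**Related works.** Coker et al. (2022) and Huix et al. (2022) showed that the optimum of the unweighted ELBO collapses to the prior at large width. The latter proposed weighting the Kullback–Leibler (KL) term by $1/N$. We keep this weighting, so the forgetting studied here is caused by the algorithm.

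For non-Bayesian networks, Guillin et al. (2026) obtain uniform-in-time concentration when a ridge penalty makes the dynamics globally contractive. Glasgow and Bruna (2026) obtain uniform bounds from the decay of the limiting loss. Wang and Yang (2027) show that, for full-batch descent, the uniform error can vanish only logarithmically in $N$ because of the random initialization. In our example the error does not vanish, and whether this happens depends only on the gradient estimator.

That the long-run state of a weakly perturbed system is decided by the costs of rare transitions goes back to Freidlin and Wentzell (1984). Azizian et al. (2024) develop this theory for SGD, and Ziyin et al. (2022) and Chen et al. (2023) give other effects of state-dependent gradient noise. We borrow the principle of comparing exit and return costs. Since the number of particles grows as the step shrinks, we prove the required estimates directly and non-asymptotically. To our knowledge, they give the first lower bound on the number of Gaussian vectors needed to follow the mean-field limit over long times.

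## 2 Variational inference in BNN: Notations and SGD schemes

### 2.1 The objective and its mean-field limit

We use the setting of Descours et al. (2023). The network is $x\mapsto\frac1N\sum_{i=1}^N s(w^i,x)$. Each $w^i\in\mathbf R^d$ has prior $\mathcal N(m_0,\sigma_0^2I_d)$ and variational law $\mathcal N(m^i,g(\rho^i)^2I_d)$, where $g(\rho)=\log(1+e^\rho)$. Write $\theta=(m,\rho)$, $\gamma=\mathcal N(0,I_d)$ and $\phi(\theta,z,x)=s(m+g(\rho)z,x)$. The KL divergence $\mathscr D(\theta)$ of one neuron from its prior satisfies

$$
\nabla_m\mathscr D=\frac{m-m_0}{\sigma_0^2},\qquad \partial_\rho\mathscr D=d\,\frac{g'}{g}\Big(\frac{g^2}{\sigma_0^2}-1\Big).
$$

Let $\pi$ be the data distribution. For a probability measure $\nu$ on $\mathbf R^{d+1}$, set $f_\nu(x)=\langle\phi(\cdot,\cdot,x),\nu\otimes\gamma\rangle$. The limiting negative ELBO and its first variation are

$$
F(\nu)=\frac12\int(f_\nu(x)-y)^2\,\mathrm d\pi+\langle\mathscr D,\nu\rangle,\qquad
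V_\nu(\theta)=\int(f_\nu(x)-y)\langle\phi(\theta,\cdot,x),\gamma\rangle\,\mathrm d\pi+\mathscr D(\theta).
$$

The initial parameters $\theta^i_0$ are i.i.d. with law $\mu_0$, and $\nu^N_k=\frac1N\sum_i\delta_{\theta^i_k}$. Suppose that $s$ is smooth and bounded with bounded derivatives, and that $\pi$ and $\mu_0$ have compact support. Descours et al. (2023) prove that, for their three schemes, $\nu^N_{\lfloor Nt\rfloor}$ converges in probability on bounded time intervals to the unique solution of

$$
\partial_t\bar\mu_t=\eta\,\mathrm{div}(\bar\mu_t\nabla V_{\bar\mu_t}),\qquad \bar\mu_0=\mu_0 .
$$

They also show that $\bar\mu_t$ is the image of $\mu_0$ under the flow of

$$
\dot{\bar\theta}(t)=-\eta\nabla V_{\bar\mu_t}(\bar\theta(t)).\tag{1}
$$

Our proofs use only the existence of $\bar\mu$ and this representation.

### 2.2 SGD schemes

Let $\mathcal F_k$ contain everything drawn before step $k$, including any auxiliary randomness. The observation $(x_k,y_k)\sim\pi$ is independent of $\mathcal F_k$, and $\mathcal G_k=\mathcal F_k\vee\sigma(x_k,y_k)$. A Monte Carlo scheme with batch size $B$ takes the form

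$$
\theta^i_{k+1}=\theta^i_k-\frac{\eta}{NB}\sum_{b=1}^B(\hat f^b_k-y_k)\,\nabla_\theta\phi(\theta^i_k,\tilde Z^{b,i}_k,x_k)-\frac\eta N\nabla\mathscr D(\theta^i_k).\tag{2}
$$

We call the $\tilde Z^{b,i}_k$ the *backward vectors*.

**Bayes-by-Backprop SGD.** The backward vectors are i.i.d. with law $\gamma$, and $\hat f^b_k=\frac1N\sum_j\phi(\theta^j_k,\tilde Z^{b,j}_k,x_k)$. We take $B=1$ for this scheme, as in Descours et al. (2024).

**Idealized SGD.** The Bayes-by-Backprop increment is replaced by its conditional expectation given $\mathcal G_k$.

**Schemes with shared forward vectors.** The lower bound applies to the following class.

**Definition 1.** A *$(K,B)$-scheme* is a recursion (2) with

$$
\hat f^b_k=\frac1N\sum_{j=1}^N\sum_{a=1}^K\omega^{b}_{k,ja}\,\phi(\theta^j_k,Z^{b,a}_k,x_k).
$$

The weights are nonnegative and $\mathcal G_k$-measurable, with $\sum_a\omega^b_{k,ja}=1$. Conditionally on $\mathcal G_k$:

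1. every *forward vector* $Z^{b,a}_k$ and every backward vector has law $\gamma$;
2. the $B$ elements of the batch are independent;
3. within each element, the forward family is independent of the backward family.

Every such scheme has conditional drift $-\frac\eta N\nabla V_{\nu^N_k}$. The joint law of the forward vectors is arbitrary, so antithetic, stratified and randomized quasi-Monte Carlo samples are allowed. So are adaptive or random assignments of neurons to vectors. The backward vectors may be all equal or all independent.

*Averaged Minimal VI* is the case of independent forward vectors, equal weights, and one backward vector per batch element. For $K=B=1$ it is Minimal VI.

## 3 The example and the horizon of the idealized SGD

**The problem $\mathsf P_H$.** Throughout, $H$ exceeds a sufficiently large universal constant. Set

$$
\ell=\log H,\quad \lambda=\sqrt\ell,\quad L=12\lambda,\quad \Gamma=10^4,\quad L'=2\Gamma L,\quad d=\lceil H^6\rceil,\quad \sigma_0^2=\eta=1/d .
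$$

Let $a_-=e_1$ and $a_+=(e_1+\sqrt3e_2)/2$, so that $a_+\cdot a_-=1/2$. With $\Phi$ the standard normal distribution function, define

$$
s(w,x)=\sqrt H\,\Phi(w\cdot x),\qquad x_+=\sqrt d\,a_+,\qquad x_-=H\sqrt d\,a_-,\qquad \pi=\tfrac12\delta_{(x_+,2\sqrt H)}+\tfrac12\delta_{(x_-,0)} .
$$

On the two-point input space, $s$ satisfies the assumptions recalled above. We describe a neuron by

$$
u=\sqrt d\,m\cdot a_+,\qquad v=\sqrt d\,m\cdot a_-,\qquad \tau=g(\rho)/\sigma_0,
$$

and by the component $m_\perp$ of $m$ orthogonal to $e_1,e_2$. The prior mean $m_0$ is the point with $u=-L$, $v=-L'$ and $m_\perp=0$. The large dimension serves only to keep $\tau$ close to $1$.

**Assumptions and notations.** Consider the compact convex set

$$
\Theta=\Big\{|u+L|\le H^2,\ \ -H^2\le v+L'\le\tfrac12(u+L),\ \ |\log\tau|\le\tfrac1H,\ \ |m_\perp|\le\sigma_0\Big\}.
$$

All statements below concern $\mathsf P_H$ and assume the following.

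- **B1.** $\mu_0$ is supported in $\Theta\cap\{|u|\le\lambda/2\}$.
- **B2.** $N\ge C_0H$, where $C_0=2\cdot10^5$.

The letters $c,C$ denote positive universal constants, and $C_H$ denotes a constant depending only on $H$. We set

$$
R=\frac{N\ell^{3/2}}{H},\qquad \mathcal E_N(k)=\sup_{\|\psi\|_{\rm Lip}\le1}\mathbf E\big|\langle\psi,\nu^N_k-\bar\mu_{k/N}\rangle\big| .
$$

The normalized prediction at $x_+$ is

$$
\mathsf f(\nu)=f_\nu(x_+)/\sqrt H=\big\langle\Phi(u/\sqrt{1+\tau^2}),\nu\big\rangle\in[0,1].
$$

It is the integral of a smooth Lipschitz test function, and the loss at $x_+$ decreases as it grows. We distinguish two states.

- $\nu$ is *fitted* if it is supported in $\Omega=\Theta\cap\{\lambda/2\le u\le\Gamma L\}$. Then $\mathsf f(\nu)\ge1-H^{-1/17}$.
- $\nu$ has *forgotten* if it is supported in $\Theta\cap\{u\le-L/2\}$. Then $\mathsf f(\nu)\le H^{-8}$, as for the prior.

Assumption B1 allows $\mathsf f(\mu_0)\le H^{-1/17}$, so the network may have to learn the fit from scratch.

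**Lemma 2.** *For every scheme of Section 2.2, the parameters stay in $\Theta$. The limit $\bar\mu_t$ is supported in $\Theta$ for all $t$, and is fitted for all $t\ge1$.*

A scheme follows the limit as long as it remains fitted.

**Proposition 3.** *Consider any scheme of Section 2.2 and any $n\le\infty$. If $\mathbf P(\nu^N_k\text{ is not fitted})\le1/N$ for $N\le k\le n$, then $\mathcal E_N(k)\le C_H/\sqrt N$ for all $k\le n$.*

**Theorem 4.** *For the idealized SGD:*

1. *$\nu^N_k$ is fitted for all $k\in[N,n]$ with probability at least $1-ne^{-N/4000}$. Hence $\mathcal E_N(k)\le C_H/\sqrt N$ for $k\le e^{N/5000}$.*
2. *With probability at least $1-e^{-N}$, $\nu^N_k$ has forgotten for all $k\ge e^{3N}$.*

The proofs are in Appendices A and B. A run of $3N$ observations equal to $x_-$ lets the KL term pull every neuron towards the prior. There the exact gradient of the likelihood is too weak to bring any neuron back.

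## 4 Uniform-in-time LLN for the Bayes-by-Backprop SGD

A Monte Carlo gradient is occasionally large where the exact gradient is negligible. This lets a neuron recover.

**Theorem 5.** *Consider Bayes-by-Backprop, or averaged Minimal VI with $B=1$ and $K\ge C_0H$. Then*

$$
\sup_{k\ge N}\mathbf P(\nu^N_k\text{ is not fitted})\le e^{-R}\qquad\text{and}\qquad\sup_{k\ge0}\mathcal E_N(k)\le\frac{C_H}{\sqrt N}.
$$

The proof, given in Appendix C, compares two time scales. From any configuration, favorable backward vectors bring every neuron back within $e^{6200R}$ steps. Losing the fit requires an event of probability at most $2e^{-7400R}$ per step. It is therefore enough to look back $e^{6200R}$ steps, however large $k$ is.

## 5 Lower bound for the Minimal-VI SGD and its variants

Under the limit equation, a neuron almost never fires on $x_-$. With a shared forward vector, many neurons fire together. Such a spike moves a neuron towards the prior by about $H^2/(KN)$, whereas a favorable draw on $x_+$ moves it back by about $H/N$. Both kinds of event have probability $H^{-\Theta(1)}$. The balance therefore changes when $K$ is of order $H$.

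**Theorem 6.** *There are universal constants $c_0,C>0$ such that the following holds.*

1. *Consider any $(K,B)$-scheme with $K\le c_0H$ and any $B\ge1$. For every*
$$
k\ \ge\ N^2H^C\exp\Big(C\,\frac{BKN\ell^{3/2}}{H^2}\Big),
$$
*$\nu^N_k$ has forgotten with probability at least $1-e^{-R/8}$.*

2. *Consider averaged Minimal VI with $BK\le H$, and set $n_*=\exp\big(BKN\ell^{3/2}/(20H^2)\big)$. Then $\nu^N_k$ is fitted for all $k\in[N,n]$ with probability at least $1-2n/n_*$. Hence $\mathcal E_N(k)\le C_H/\sqrt N$ for $k\le n_*/(2N)$.*

Theorem 6 is proved in Appendix D. Item 2 shows that the exponent in item 1 is sharp for $BK\le H$, and Theorem 5 shows that the condition on $K$ is sharp. For Minimal VI, the limits in width and in time do not commute:

$$
\liminf_{t\to\infty}\lim_{N\to\infty}\mathbf E\,\mathsf f(\nu^N_{\lfloor Nt\rfloor})\ge1-H^{-1/17},\qquad
\limsup_{N\to\infty}\limsup_{t\to\infty}\mathbf E\,\mathsf f(\nu^N_{\lfloor Nt\rfloor})\le H^{-8}.
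$$

A larger width or batch size can delay forgetting but cannot prevent it. Choosing $H$ as large as B2 allows gives the sampling lower bound.

**Corollary 7.** *There are universal constants $c,C>0$ with the following property. Let $N$ be large, take $H=N/C_0$, and set $\delta_N=\exp(-(\log N)^{3/2})$. At each step $k$ in the indicated range, with probability at least $1-\delta_N$:*

1. *Bayes-by-Backprop is fitted, for $k\ge N$;*
2. *the idealized SGD is fitted, for $N\le k\le e^{cN}$;*
3. *any $(K,B)$-scheme with $K\le cN$ has forgotten, for all sufficiently large $k$;*
4. *any $(K,B)$-scheme with $BK\le N/\sqrt{\log N}$ has forgotten, for $k\ge N^C$.*

The dimension, inputs and labels of this problem are bounded by a power of $N$. Among the schemes of Definition 1, the number of vectors used by Bayes-by-Backprop can thus be reduced by at most a constant factor in the worst case.

**Remark.** The proof of Theorem 6(1) involves $K$ only through the first coordinates of the forward vectors. It therefore also covers schemes in which each neuron flips the signs of the coordinates of a shared vector, in the spirit of Flipout (Wen et al., 2018). One replaces $K$ by $2K$.

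## 6 Conclusion

The three laws of large numbers of Descours et al. (2023) can have three different horizons on the same problem. The one for Minimal VI cannot be made uniform in time, even where the one for Bayes-by-Backprop can. Matching Bayes-by-Backprop may require a number of forward vectors linear in the width.

These are worst-case statements. They rely on an input of very large norm, and the constants are far from practical values. The lower bound counts distinct forward vectors rather than random bits. It does not cover importance sampling, control variates, clipped residuals or decreasing step sizes. It would be useful to know whether one of these can protect Minimal VI in general at bounded cost.

## Appendix A. Preliminary analysis

Set $M=N/H$ and $n_0=\lceil3N\ell\rceil$. Then

$$
R=\lambda\ell M,\qquad (1-1/N)^{n_0}\le H^{-3},\qquad \ell\le\log N\le\ell+M\le 2R/\lambda .\tag{3}
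$$

In particular, $\ell$ and $\log N$ are arbitrarily small fractions of $R$ when $H$ is large, uniformly in $N$.

### A.1 Reduced dynamics and proof of Lemma 2

We omit the time index when possible. Define

$$
p^b=\hat f^b/\sqrt H\in[0,1],\qquad X^{b,i}=\Phi'(u^i+\tau^ia_+\cdot\tilde Z^{b,i}),\qquad Y^{b,i}=\Phi'\big(H(v^i+\tau^ia_-\cdot\tilde Z^{b,i})\big).
$$

Let $\bar p,\bar X^i,\bar Y^i$ denote their averages over $b$. Projecting (2) on $a_+$ and $a_-$ gives

$$
\begin{aligned}
u^i_{k+1}+L&=(1-\tfrac1N)(u^i_k+L)+P^i_k-\tfrac12Q^i_k,\\
v^i_{k+1}+L'&=(1-\tfrac1N)(v^i_k+L')+\tfrac12P^i_k-Q^i_k,
\end{aligned}\tag{4}
$$

where

$$
P^i=\mathbf 1_{x=x_+}\frac{H}{NB}\sum_b(2-p^b)X^{b,i},\qquad Q^i=\mathbf 1_{x=x_-}\frac{H^2}{NB}\sum_bp^bY^{b,i}.
$$

Since $0\le\Phi'\le 2/5$,

$$
\mathbf 1_{x=x_+}\frac{\bar X^i}{M}\le P^i\le\frac{2\bar X^i}{M}\le\frac1M,\qquad 0\le Q^i\le\mathbf 1_{x=x_-}\frac{H^2}{N}\min(\bar p,\bar Y^i).\tag{5}
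$$

For the idealized SGD, (4) holds with the Bayes-by-Backprop values of $P^i,Q^i$ replaced by their conditional expectations given $\mathcal G_k$.

For $\xi\sim\mathcal N(0,1)$ one has $\mathbf E\,\Phi(r+\sigma\xi)=\Phi(r/\sqrt{1+\sigma^2})$. This identity, its derivative in $r$ and the definition of $\Theta$ give the following facts for $\theta\in\Theta$.

- **(G1)** If $|u|\ge L/2$, then $\mathbf E\,\Phi'(u+\tau\xi)\le H^{-8}$.
- **(G2)** If $|u|\le\lambda$, then $\mathbf E\,\Phi'(u+\tau\xi)\ge H^{-1/3}$.
- **(G3)** If $u\le\Gamma L$, then $v\le-L$. Consequently $\mathbf E\,\Phi(H(v+\tau\xi))$ and $\mathbf E\,\Phi'(H(v+\tau\xi))$ are at most $H^{-8}$.

*Proof of Lemma 2.* By (4) and (5), the conditions $|u+L|\le H^2$ and $v+L'\ge-H^2$ are preserved. At each step, the quantity $(v+L')-\frac12(u+L)$ is multiplied by $1-1/N$ and then decreased by $3Q/4$, so it stays nonpositive. The component $m_\perp$ is multiplied by $1-1/N$.

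It remains to control $\tau$. The update of $\rho$ reads

$$
\rho_{k+1}=\rho_k-\frac1N\frac{g'}{g}(\rho_k)\,(\tau_k^2-1+\epsilon_k),
$$

where $\epsilon_k$ is an average of terms $d^{-1}(\hat f-y)\sqrt H\,\Phi'(w\cdot x)(w\cdot x-m\cdot x)$. On $\Theta$ we have $|m\cdot x|\le2H^3$. Hence $|\epsilon_k|\le2H(1+2H^3)/d\le1/H$.

Since $0<g'/g\le1$, the mean value theorem gives $\log\tau_{k+1}=\log\tau_k-\frac\kappa N(\tau_k^2-1+\epsilon_k)$ for some $\kappa\in(0,1]$. Moreover $\tau_k^2-1=\beta\log\tau_k$ for some $\beta\in[1,3]$. Therefore

$$
|\log\tau_{k+1}|\le\Big(1-\frac{\kappa\beta}N\Big)\frac1H+\frac{\kappa}{NH}\le\frac1H .
$$

The same inequalities in differential form show that (1) preserves $\Theta$. Along (1),

$$
\dot u=-(u+L)+\tfrac H2(2-\mathsf f(\bar\mu_t))\,\mathbf E\,\Phi'(u+\tau\xi)-q,\qquad 0\le q\le H^2\,\mathbf E\,\Phi'(H(v+\tau\xi)).
$$

By (G1), $\dot u<0$ at $u=L/2$, so $u\le L/2$ at all times. By (G2) and (G3), $\dot u\ge\frac12H^{2/3}-2L-1\ge\lambda$ whenever $|u|\le\lambda$. Thus $u\ge\lambda/2$ for $t\ge1$. ∎

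### A.2 Bounds on rare increments

**Lemma 8.** *Let $(\zeta_k)$ be such that $\zeta_k$ is $\mathcal F_{k+1}$-measurable. Suppose that, given $\mathcal G_k$, $\zeta_k$ is an average of $r$ independent $[0,1]$-valued variables and has mean at most $H^{-8}$. Then, for all $j$ and all $z\ge N/H^3$,*

$$
\mathbf P\Big(\sum_{k=j}^{j+n_0-1}\zeta_k>z\Big)\le e^{-r\ell z/2}.
$$

*Proof.* By convexity, $e^{\ell t}\le1+Ht$ on $[0,1]$. Hence $\mathbf E[e^{r\ell\zeta_k}\mid\mathcal G_k]\le e^{rH^{-7}}$. Apply Markov's inequality and use $n_0H^{-7}\le\ell z/2$. ∎

Given a time interval $J$, a *short sum* is a sum over at most $n_0$ consecutive steps of $J$. Let $\mathsf S(i,J,z)$ be the event that all short sums of $P^i_k\mathbf 1\{|u^i_k|\ge L/2\}$ are at most $z$.

Suppose that $J$ has $n$ steps and $z\ge1$. For any Monte Carlo scheme, (5), (G1) and Lemma 8 give

$$
\mathbf P\big(\mathsf S(i,J,z)^c\big)\le n\,e^{-B\ell Mz/4}.\tag{6}
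$$

For the idealized SGD, $\mathsf S(i,J,1)$ always holds, because $2n_0H^{-8}/M\le1$.

**Lemma 9 (Confinement).** *On $\mathsf S(i,J,z)$, the following holds.*

1. *$u^i_k\le L/2+1+z$ for every $k\in J$ with $k\ge\min J+n_0$. If $u^i\le L/2$ at time $\min J$, this bound holds throughout $J$.*
2. *If $z\le\lambda$ and $u^i_j\le-3L/4$ for some $j\in J$, then $u^i_k\le-L/2$ for all later $k\in J$.*

*Proof.* We drop the index $i$.

1. If $u>L/2$ throughout $[k-n_0,k]\subset J$, then (3) and (4) give $u_k+L\le H^{-1}+z$. Otherwise, let $j\ge k-n_0$ be the last time up to $k$ with $u_j\le L/2$. The next step ends below $L/2+1$, and the remaining steps add at most $z$.

2. Suppose $u\le-L/2$ on $[j,k-1]$. Iterate (4), and cut the sum into blocks of length $n_0$ starting from $k$. This gives $u_k+L\le L/4+z\sum_{q\ge0}H^{-3q}\le5\lambda<L/2$. The claim follows by induction. ∎

Call a neuron *settled* if $-L-1\le u\le L$ and $v\ge-L'-1$.

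**Lemma 10.** *For any Monte Carlo scheme and any $i,k$, neuron $i$ is settled at time $k+2n_0$ with probability at least $1-H^{-5}$, conditionally on $\mathcal F_k$.*

*Proof.* Sum $P^i\mathbf 1\{|u^i|\ge L/2\}+Q^i\mathbf 1\{u^i\le L\}$ over these $2n_0$ steps. By (5), (G1) and (G3), the sum has conditional mean at most $16\ell H^{-6}$. It is therefore at most $1/2$ with probability at least $1-H^{-5}$.

On this event, Lemma 9(1) gives $u^i\le L$ during the last $n_0$ steps. The sum of $Q^i$ over those steps is then at most $1/2$. By (3) and (4), both $u^i+L$ and $v^i+L'$ end at or above $-H^{-1}-1/2$. ∎

### A.3 Persistence of the fit

Call an interval $J$ *regular* if, for every $i$:

- **(R1)** $\mathsf S(i,J,\Gamma L/4)$ holds;
- **(R2)** all short sums of $(P^i_k-10L/N)\mathbf 1\{|u^i_k|\le\lambda\}$ are at least $-\lambda/10$;
- **(R3)** all short sums of $Q^i_k\mathbf 1\{\max_ju^j_k\le\Gamma L\}$ are at most $\lambda/10$.

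**Lemma 11.** *Let $J=[j_0,k]$ be regular.*

1. *If $j_0=0$, the empirical measure is fitted at all times in $[N,k]$.*
2. *If each neuron has $u\ge-\lambda/2$ at some time in $[j_0+n_0,k-N]$, then $\nu^N_k$ is fitted.*

*Proof.* By (R1) and Lemma 9(1), all neurons satisfy $u\le\Gamma L$ from time $0$ in case 1, and from time $j_0+n_0$ in case 2. From that time on, the indicator in (R3) equals one.

Consider a neuron with $u_j\ge-\lambda/2$ at such a time $j$. A *run* is a maximal interval of times in $[j,k]$ during which $u\le\lambda$. If a run starts at $t_0>j$, then $u_{t_0-1}>\lambda$, so (4) and (R3) give $u_{t_0}\ge0.9\lambda$. In every case $u_{t_0}\ge-\lambda/2$.

For $t\le t_0+N$ in the run, (4), (R2) and (R3) give

$$
u_t\ge u_{t_0}+8L\,\frac{t-t_0}N-\frac\lambda5 .
$$

This follows by induction on $t$, since the bound keeps $u\ge-\lambda$ and hence keeps the indicator in (R2) equal to one.

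As $8L>2\lambda$, no run contains the time $t_0+N$. Thus, at any time $t\ge j+N$, either $u_t>\lambda$ or $t$ belongs to a run that started after $j$. In the latter case $u_t\ge0.7\lambda$. Both claims follow, using B1 for the first. ∎

**Lemma 12.** *Let $J$ have $n$ steps. The probability that $J$ is not regular is at most*

1. *$n\,e^{-N/4000}$ for the idealized SGD;*
2. *$n\,(e^{-7400R}+e^{-rR/(20H)})$ for Bayes-by-Backprop with $r=N$, and for averaged Minimal VI with $r=BK$.*

*Proof.* Suppose that $\alpha>0$ satisfies

$$
\mathbf E[e^{-\alpha P^i_k}\mid\mathcal F_k]\le e^{-10\alpha L/N}\quad\text{whenever }|u^i_k|\le\lambda.\tag{7}
$$

By the exponential Markov inequality and a union bound, (R2) then fails with probability at most $nn_0Ne^{-\alpha\lambda/10}$.

1. For the idealized SGD, (R1) always holds, and so does (R3) by (5) and (G3). Take $\alpha=N/(30L)$. If $x_k=x_+$ and $|u^i_k|\le\lambda$, then (G2) gives $\alpha P^i_k\ge H^{2/3}/(30L)\ge1$. The left side of (7) is therefore at most $(1+e^{-1})/2\le e^{-1/3}$, so (7) holds. Since $\alpha\lambda/10=N/3600$, the claim follows.

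2. Take $\alpha=N/\sqrt H\ge M$. By (5), $e^{-\alpha P^i}\le1-\frac12\bar X^i\mathbf 1_{x=x_+}$. By (G2), the left side of (7) is at most $1-\frac14H^{-1/3}\le e^{-10L/\sqrt H}$. Hence (7) holds, and $\alpha\lambda/10=R\sqrt H/(10\ell)\ge7500R$.

   By (6), (R1) fails with probability at most $nNe^{-7500R}$. By (3), these two failure probabilities add up to at most $ne^{-7400R}$.

   For (R3), apply Lemma 8 to $\zeta_k=\bar p_k\mathbf 1\{x_k=x_-,\ \max_ju^j_k\le\Gamma L\}$ with $z=\lambda N/(10H^2)$. Given $\mathcal G_k$, this is an average of $r$ independent variables, and its mean is at most $H^{-8}$ by (G3). By (5), (R3) fails with probability at most $ne^{-rR/(20H)}$. ∎

### A.4 Proof of Proposition 3

For $\boldsymbol\theta\in\Theta^N$ with empirical measure $\nu$, set $\mathbf F(\boldsymbol\theta)=NF(\nu)$. Then $\nabla_{\theta^i}\mathbf F=\nabla V_\nu(\theta^i)$.

**Step 1: $\mathbf F$ is $(d/2)$-strongly convex on $\Omega^N$.** The Hessian of $\mathbf F$ is a positive semidefinite matrix plus the block diagonal matrix with blocks $\nabla^2V_\nu(\theta^i)$. It suffices to bound these blocks. We have

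$$
V_\nu=\mathscr D-\tfrac H2(2-\mathsf f(\nu))\,\Phi\Big(\frac{u}{\sqrt{1+\tau^2}}\Big)+\tfrac{\sqrt H}2f_\nu(x_-)\,\Phi\Big(\frac{v}{\sqrt{\tau^2+H^{-2}}}\Big).
$$

The Hessian of $\mathscr D$ is block diagonal, with

$$
\nabla^2_m\mathscr D=dI_d,\qquad \partial^2_\rho\mathscr D=d\big[(g'/g)'(\tau^2-1)+2\tau^2(g'/g)^2\big]\ge d .
$$

Here we used $|(g'/g)'|\le1$, $g'/g\ge1-g/2$ and $g\le2\sigma_0$.

A displacement $(\delta m,\delta\rho)$ changes $u$ and $v$ by at most $\sqrt d\,|\delta m|$, and the first two derivatives of $\tau$ in $\rho$ are at most $2$. The second term of $V_\nu$ is convex in $u$ for $u\ge0$, and its other second derivatives contribute at most $CH\sqrt d$ in operator norm. By (G3), the third term contributes at most $CH^{-7}d$. Since $\sqrt d\ge H^3$, we obtain $\nabla^2V_\nu\succeq\frac d2I$ on the convex set $\Omega$.

**Step 2: coupling.** We use the synchronous coupling of Sznitman (1991). Let $\bar\theta^i_k$ be the solution of (1) started from $\theta^i_0$ and evaluated at time $k/N$. Write $\|\boldsymbol\theta\|^2=\frac1N\sum_i|\theta^i|^2$, with inner product $(\cdot,\cdot)$. Then

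$$
\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\tfrac\eta N(\nabla\mathbf F(\boldsymbol\theta_k)+\boldsymbol\epsilon_k),\qquad
\bar{\boldsymbol\theta}_{k+1}=\bar{\boldsymbol\theta}_k-\tfrac\eta N(\nabla\mathbf F(\bar{\boldsymbol\theta}_k)+\bar{\boldsymbol\epsilon}_k).
$$

The first error satisfies $\mathbf E\|\boldsymbol\epsilon_k\|^2\le C_H$ and $\|\mathbf E[\boldsymbol\epsilon_k\mid\mathcal F_k]\|\le C_H/N$. Its bias vanishes for $(K,B)$-schemes, and otherwise comes only from the contribution of neuron $i$ to its own residual.

The second error consists of a time discretization error and the sampling error of $f_{\bar\mu_t}(x_\pm)$ by $N$ independent particles. Hence $\mathbf E\|\bar{\boldsymbol\epsilon}_k\|^2\le C_H/N$.

Set $\Delta_k=\boldsymbol\theta_k-\bar{\boldsymbol\theta}_k$ and $E_k=\mathbf E\|\Delta_k\|^2$. Expanding the square and applying Young's inequality gives

$$
E_{k+1}\le\Big(1+\frac1{2N}\Big)E_k-\frac{2\eta}N\,\mathbf E\big(\nabla\mathbf F(\boldsymbol\theta_k)-\nabla\mathbf F(\bar{\boldsymbol\theta}_k),\Delta_k\big)+\frac{C_H}{N^2}.
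$$

The map $\nabla\mathbf F$ is $C_H$-Lipschitz on $\Theta^N$, and $E_0=0$. Gronwall's lemma therefore gives $E_k\le C_H/N$ for $k\le N$.

For $N\le k\le n$, Lemma 2 and the hypothesis show that both configurations lie in $\Omega^N$ except with probability at most $1/N$. Step 1, the identity $\eta d=1$ and the compactness of $\Theta$ then give

$$
E_{k+1}\le\Big(1-\frac1{2N}\Big)E_k+\frac{C_H}{N^2}.
$$

Hence $E_k\le C_H/N$ for all $k\le n$. Finally, the $\bar\theta^i_k$ are i.i.d. with law $\bar\mu_{k/N}$, so $\mathcal E_N(k)\le\sqrt{E_k}+\mathrm{diam}(\Theta)/\sqrt N$. ∎

## Appendix B. Proof of Theorem 4

Item 1 follows from Lemma 11(1), Lemma 12(1) and Proposition 3.

For item 2, recall that $\mathsf S(i,J,1)$ always holds. By Lemma 9(1), $u^i_k\le L$ for all $i$ and $k$. After $3N$ consecutive observations equal to $x_-$, (4) gives $u^i+L\le2Le^{-3}\le L/4$ for every $i$. By Lemma 9(2), the empirical measure has forgotten at all later times.

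The probability that no such run has occurred by time $e^{3N}$ is at most

$$
(1-8^{-N})^{\lfloor e^{3N}/(3N)\rfloor}\le e^{-N}.\qquad∎
$$

## Appendix C. Proof of Theorem 5

### C.1 Recovery of one neuron

Fix $i$ and a block of $3n_0$ steps, started from any configuration in $\Theta^N$. We claim that, with conditional probability at least $\frac12e^{-6100R}$, one has $u^i\ge-\lambda/2$ at some time in the last third of the block.

By Lemma 10, $u^i\ge-L-1$ after $2n_0$ steps with probability at least $1/2$. At each later step with $-L-1\le u^i<-\lambda/2$, consider the event

$$
x=x_+,\qquad|u^i+\tau^ia_+\cdot\tilde Z^{1,i}|\le1 .
$$

Since $L^2/2=72\ell$, its conditional probability is at least $H^{-100}$. On this event $Q^i=0$, and by (4) and (5), $u^i$ increases by at least

$$
\frac{\Phi'(1)}M-\frac LN\ge\frac1{5M}.
$$

At most $\lceil5LM\rceil\le61\lambda M\le n_0$ such steps are needed. Since $H^{-100\cdot61\lambda M}=e^{-6100R}$, the claim follows.

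### C.2 End of the proof

Both schemes have $r\ge C_0H$ in Lemma 12(2). An interval of $n$ steps therefore fails to be regular with probability at most $2ne^{-7400R}$. Let $T=\lceil e^{6200R}\rceil$.

If $N\le k\le T$, Lemma 11(1) shows that $\nu^N_k$ is fitted except with probability $2Te^{-7400R}$.

If $k>T$, the interval $[k-T,k-N]$ contains at least $e^{6101R}$ disjoint blocks of length $3n_0$, by (3). A given neuron fails to recover in all of them with probability at most $\exp(-e^R/2)$. Lemma 11(2) then yields

$$
\mathbf P(\nu^N_k\text{ is not fitted})\le N\exp(-e^R/2)+2Te^{-7400R}\le e^{-R}.
$$

By (3), $e^{-R}\le1/N$. Proposition 3 with $n=\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 6 and Corollary 7

Item 2 of the theorem follows from Lemma 11(1), Lemma 12(2) and Proposition 3. We prove item 1.

### D.1 Loss of one neuron

**Lemma 13.** *Consider a $(K,B)$-scheme and set $n=\lceil80LBKN/H^2\rceil$. There is a universal constant $C_1\ge1$ such that, for all $i$ and $k$,*

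$$
\mathbf P\big(u^i_t\le-3L/4\text{ for some }t\in[k,k+2n_0+n]\ \big|\ \mathcal F_k\big)\ge\tfrac12H^{-C_1n}.
$$

*Proof.* Let $\mathcal A$ be the set of neurons that are settled at time $k+2n_0$. By Lemma 10 and Markov's inequality, with conditional probability at least $1/2$ we have $i\in\mathcal A$ and $|\mathcal A|\ge(1-H^{-4})N$. We work on this event.

At each subsequent step, choose a $\mathcal G_t$-measurable index $a$ with

$$
\frac1N\sum_{j\in\mathcal A}\omega^1_{ja}\ge\frac1{2K}.
$$

Such an index exists because these sums add up to $|\mathcal A|/N$. Call the step a *spike* if

- **(S1)** $x=x_-$;
- **(S2)** $a_-\cdot Z^{1,a}\ge2L'$;
- **(S3)** $|H(v^i+\tau^ia_-\cdot\tilde Z^{1,i})|\le1$;
- **(S4)** $\sum_{b\ge2}p^b\le BH^{-3}$.

Put $q^j=\frac{H^2}{NB}p^1Y^{1,j}$. During a spike, every neuron $j$ satisfies

$$
P^j=0,\qquad q^j\le Q^j\le q^j+\frac1{HN},\qquad q^j\le2q^i .\tag{8}
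$$

The last inequality follows from (S3) and $\Phi'(0)\le2\Phi'(1)$. It holds whatever the joint law of the backward vectors.

Suppose that all steps since time $k+2n_0$ have been spikes, and that $u^i$ has stayed above $-3L/4$.

*The settled neurons remain within reach.* Each spike has lowered $u^i$ by at least $q^i/2$. Since $u^i$ started at or below $L$, the sum of the $q^i$ so far is at most $4L$. By (4) and (8), every $j\in\mathcal A$ therefore satisfies

$$
u^j\le L,\qquad v^j+L'\ge-1-8L-H^{-1}.
$$

Together with (G3), this gives $-\frac32L'\le v^j\le-L$.

*A further spike has probability at least $H^{-C_1}$.* Condition (S1) has probability $1/2$. Given $\mathcal G_t$, conditions (S2), (S3) and (S4) are independent by Definition 1. Since $L'^2$ is a universal multiple of $\ell$, (S2) has probability at least $H^{-C}$. So does (S3), which asks a standard normal variable to fall in a subinterval of $[-2L',2L']$ of length at least $1/H$. By (G3) and the bound on $|\mathcal A|$, each $p^b$ has conditional mean at most $2H^{-4}$ when $x=x_-$. Hence (S4) has probability at least $1/2$.

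*A further spike makes progress.* On (S2), every $j\in\mathcal A$ has $v^j+\tau^ja_-\cdot Z^{1,a}\ge0$. The activation is nonnegative, so $p^1\ge1/(4K)$ regardless of the other forward vectors. Since $\Phi'(1)\ge1/5$, the spike lowers $u^i$ by at least $H^2/(40BKN)$.

At most $n$ consecutive spikes therefore bring $u^i$ to $-3L/4$ or below. ∎

### D.2 End of the proof of Theorem 6

Let $T=(2n_0+n)\lceil2RH^{C_1n}\rceil$. We have $9n_0R\le N^2$, $n\le H^{C_1n}$ and $\ell n\le\ell+960BKR/H$. With $C=1920C_1$, it follows that

$$
T\le N^2H^{2C_1n}\le N^2H^C\exp(CBKR/H).
$$

The right side is the threshold in the theorem.

Fix $k\ge T$ and let $J=[k-T,k]$. Cut $J$ into blocks of $2n_0+n$ steps. By Lemma 13, a given neuron stays above $-3L/4$ throughout $J$ with probability at most $e^{-R}$.

If neuron $i$ does reach $-3L/4$ and $\mathsf S(i,J,\lambda)$ holds, Lemma 9(2) gives $u^i_k\le-L/2$. By (6) and a union bound,

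$$
\mathbf P(\nu^N_k\text{ has not forgotten})\le Ne^{-R}+NTe^{-BR/4}.
$$

Take $c_0=1/(20C)$. For $K\le c_0H$, (3) gives

$$
\log(NT)\le3\log N+C\ell+BR/20\le BR/10 .
$$

The probability above is therefore at most $e^{-9R/10}+e^{-3R/20}\le e^{-R/8}$. ∎

### D.3 Proof of Corollary 7

With $H=N/C_0$, we have $R=C_0\ell^{3/2}\ge8(\log N)^{3/2}$ for large $N$. Items 1 and 2 follow from Theorems 5 and 4. Item 3 follows from Theorem 6(1), provided $c\le c_0/C_0$.

For item 4, the assumption implies $K\le c_0H$ for large $N$, and

$$
\frac{BKN\ell^{3/2}}{H^2}\le C_0^2\log N .
$$

The threshold in Theorem 6(1) is therefore at most a fixed power of $N$. ∎
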